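# A SHORT PROOF OF THE SCALARIZATION THEOREM FOR WELL-POSED SET OPTIMIZATION WITH VARIABLE DOMINATION STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köbis, Le, Tammer and Yao characterized the well-posedness of a set optimization problem at a strictly minimal solution by the Tykhonov well-posedness of a scalar problem. We prove their theorem directly from the definitions, with no auxiliary results. We assume that the domination sets are convex cones whose intersection is proper and has nonempty interior, and that the set dominated by each objective value is closed. Their transitivity condition and the closedness of the individual cones are not needed. For a closed common cone with possibly empty interior, we also determine the nonzero directions in the cone for which the equivalence always holds.

2020 *Mathematics Subject Classification.* 49K40, 90C29, 54C60.

*Key words and phrases.* Set optimization, variable domination structures, well-posedness, scalarization.

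## 1. Introduction

In set optimization, each feasible point is assigned a set of outcomes. The set approach of Kuroiwa [10] ranks feasible points by comparing these sets as a whole; see [7] for an account of the field. Eichfelder and Pilecka [3] developed set relations in which the ordering cone varies from point to point.

Well-posedness asks that nearly optimal points approach the solution, and it is often studied by passing to a scalar problem. This was done for vector optimization by Miglierina, Molho and Rocca [11] and Durea [2], and for set optimization with a fixed cone in [5, 8, 13]. Köbis, Le, Tammer and Yao [9] treated variable domination structures with a variant of the Gerstewitz functional [4]. Their main result [9, Theorem 5.6] states that, under the hypotheses recalled in Remark 4.4, well-posedness at a strictly minimal solution is equivalent to Tykhonov well-posedness of the scalarized problem.

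The proof in [9] is the only one we know for variable structures. It passes through the monotonicity and the level sets of the functional, a scalar characterization of strictly minimal solutions, and the equivalence of two notions of minimizing sequence. The last step relies on a lemma of Durea.

Our aim is to prove the full theorem without these intermediate results. We consider the translations of the optimal value that are dominated by a given objective value. They form a closed set which is stable under addition of the common cone. Closedness gives uniqueness of the scalar solution, and stability gives the two required statements about sequences. Transitivity of the set relation plays no role, so the corresponding hypothesis of [9] can be dropped.

Sections 2 and 3 contain notation and definitions. Section 4 gives the theorem, its complete proof and a comparison with [9]. Section 5, which the theorem does not depend on, applies the argument to cones whose interior may be empty.

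## 2. Preliminaries

Let $X$ and $Y$ be real topological vector spaces, not necessarily Hausdorff, and let $\mathcal P(Y)$ be the family of nonempty subsets of $Y$. A *convex cone* is a set $Q\in\mathcal P(Y)$ with $Q+Q\subseteq Q$ and $\lambda Q\subseteq Q$ for all $\lambda\ge0$. Such a set contains $0$. If $Q\ne Y$, then $0\notin\operatorname{int}Q$, because neighborhoods of $0$ are absorbing.

A *domination structure* is a set-valued map $\mathcal K:Y\rightrightarrows Y$.

**Definition 2.1** ([3], [9, Definition 2.3]). For $A,B\in\mathcal P(Y)$, we write
$$A\preceq_l^{\mathcal K}B\quad\Longleftrightarrow\quad B\subseteq\bigcup_{a\in A}\bigl(a+\mathcal K(a)\bigr).$$

This relation is reflexive if every $\mathcal K(y)$ contains $0$.

## 3. Set optimization and its scalarization

### 3.1. Strictly minimal solutions

Let $\emptyset\ne S\subseteq X$ and let $F:S\rightrightarrows Y$ have nonempty values. We consider the problem
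$$\mathcal K-\min_{x\in S}F(x).\tag{P}$$

**Definition 3.1** ([9, Definition 3.4]). A point $\bar x\in S$ is a *strictly minimal solution* of (P) if
$$x\in S,\quad F(x)\preceq_l^{\mathcal K}F(\bar x)\quad\Longrightarrow\quad x=\bar x.$$

### 3.2. The scalar problem

For $k\in Y\setminus\{0\}$ and $A,B\in\mathcal P(Y)$, the functional of [9, (3.5)] is
$$\varphi_{k,B}(A):=\inf\{t\ge0\mid A\preceq_l^{\mathcal K}B+tk\}\in[0,+\infty],$$
with $\inf\emptyset=+\infty$. For a fixed $\bar x\in S$, we put $f_k(x):=\varphi_{k,F(\bar x)}(F(x))$ and consider
$$\min_{x\in S}f_k(x).\tag{$P_k$}$$

## 4. Pointwise well-posedness with respect to variable domination structures

We write
$$K:=\bigcap_{y\in Y}\mathcal K(y),\qquad U(x):=\bigcup_{y\in F(x)}\bigl(y+\mathcal K(y)\bigr)\quad(x\in S).$$

**Assumption (H):**

- (H1) $\mathcal K(y)$ is a convex cone for every $y\in Y$.
- (H2) $U(x)$ is closed for every $x\in S$.
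- (H3) $K\ne Y$ and $\operatorname{int}K\ne\emptyset$.

Under these conditions, $K$ is a convex cone and $\operatorname{int}K\subseteq K\setminus\{0\}$.

**Definition 4.1** ([1]). The problem of minimizing an extended real-valued function $f$ over $S$ is *Tykhonov well-posed* if it has exactly one solution $x^*$, and every sequence $\{x_n\}\subseteq S$ with $f(x_n)\to f(x^*)$ converges to $x^*$.

**Definition 4.2** ([9, Definition 5.3(c), (d)]). Let $\bar x$ be a strictly minimal solution of (P).

(a) A sequence $\{x_n\}\subseteq S$ is *minimizing at* $\bar x$ if there are $d_n\in K\setminus\{0\}$ with $d_n\to0$ and $F(x_n)\preceq_l^{\mathcal K}F(\bar x)+d_n$ for all $n$.

(b) Problem (P) is *well-posed at* $\bar x$ if every such sequence converges to $\bar x$.

The following statement contains [9, Theorem 5.6].

**Theorem 4.3.** *Let Assumption (H) hold and let $\bar x$ be a strictly minimal solution of (P). The following are equivalent:*

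(a) *(P) is well-posed at $\bar x$.*

(b) *$(P_k)$ is Tykhonov well-posed for every $k\in\operatorname{int}K$.*

(c) *$(P_k)$ is Tykhonov well-posed for some $k\in\operatorname{int}K$.*

*Proof.* For $x\in S$, let
$$D(x):=\{d\in Y\mid F(x)\preceq_l^{\mathcal K}F(\bar x)+d\}=\bigcap_{b\in F(\bar x)}\bigl(U(x)-b\bigr),$$
so that $f_k(x)=\inf\{t\ge0\mid tk\in D(x)\}$. From $\mathcal K(y)+K\subseteq\mathcal K(y)$ we get $U(x)+K\subseteq U(x)$, and hence
$$D(x)+K\subseteq D(x).\tag{4.1}$$
The set $D(x)$ is closed by (H2). Therefore, for every $k$,
$$f_k(x)=0\quad\Longleftrightarrow\quad0\in D(x)\quad\Longleftrightarrow\quad x=\bar x,\tag{4.2}$$
where the second equivalence is strict minimality together with reflexivity. As $f_k\ge0$, the point $\bar x$ is the unique solution of $(P_k)$, with value $0$.

$[(a)\Rightarrow(b)]$: Let $k\in\operatorname{int}K$ and $f_k(x_n)\to0$. After discarding finitely many terms, all $f_k(x_n)$ are finite. Since $tk\in D(x_n)$ for some $t<f_k(x_n)+1/n$, inclusion (4.1) gives
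$$d_n:=\bigl(f_k(x_n)+1/n\bigr)k\in D(x_n).$$
Also $d_n\in K\setminus\{0\}$ and $d_n\to0$. Thus $\{x_n\}$ is minimizing at $\bar x$, and $x_n\to\bar x$ by (a).

$[(b)\Rightarrow(c)]$: This holds because $\operatorname{int}K\neq\emptyset$.

$[(c)\Rightarrow(a)]$: Take $k$ as in (c) and let $\{x_n\}$ be minimizing at $\bar x$, with $d_n\in D(x_n)$ and $d_n\to0$. Fix $\varepsilon>0$. Since $k\in\operatorname{int}K$, we have $k-d_n/\varepsilon\in K$ for all large $n$. For these $n$, (4.1) gives
$$\varepsilon k=d_n+\varepsilon(k-d_n/\varepsilon)\in D(x_n),\tag{4.3}$$
so $f_k(x_n)\le\varepsilon$. Thus $f_k(x_n)\to0$, and $x_n\to\bar x$ by (c). $\square$

**Remark 4.4.** Assumption (A) of [9] requires (H2), $\operatorname{int}K\ne\emptyset$, and that every $\mathcal K(y)$ be a proper, closed, convex cone. It therefore implies (H). Theorem 5.6 of [9] further assumes that $f_k(\bar x)$ is finite, which is automatic by (4.2), and that
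$$\mathcal K(y+d)\subseteq\mathcal K(y)\qquad\text{for all }y\in Y,\ d\in\mathcal K(y),\tag{4.4}$$
which makes $\preceq_l^{\mathcal K}$ transitive. Theorem 4.3 has the same conclusion under fewer hypotheses.

**Remark 4.5.** The two proofs compare as follows.

(i) In [9], uniqueness of the scalar solution comes from Theorem 4.3(b) of that paper. That result rests on parts (a), (c), (d) and (e) of its Theorem 3.8, and part (a) derives the monotonicity of $\varphi_{k,B}$ from (4.4). Line (4.2) replaces this chain.

(ii) For $(c)\Rightarrow(a)$, the proof in [9] first replaces the vectors $d_n$ by multiples $\alpha_nk$ with $\alpha_n\to0$. This uses a second notion of minimizing sequence, Proposition 5.5 of [9], and the construction of $\{\alpha_n\}$ in [2, Lemma 2.2]. In (4.3) we use the standard property of interior points that underlies Durea's lemma, but for one fixed $\varepsilon$. No sequence $\{\alpha_n\}$ has to be constructed.

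(iii) The choice $f_k(x_n)+1/n$ in $(a)\Rightarrow(b)$ is taken from [9]. The set $D(x)$ is the classical geometric (Minkowski–Pontryagin) difference of $U(x)$ and $F(\bar x)$, used in set optimization under the name inf-residuation [6]. The value $f_k(x)$ is the directional minimal time [12] from $0$ to $D(x)$. A link with minimal time functions is already noted in [9, Remark 3.7].

**Remark 4.6.** If $X$ is Hausdorff, Theorem 4.3 also holds without (H2). That condition was used only to show that $f_k(x)=0$ implies $x=\bar x$. Under (c), this follows from $f_k(\bar x)=0$ and the assumed uniqueness. Under (a), the argument for $(a)\Rightarrow(b)$ shows that the constant sequence $x_n=x$ converges to $\bar x$, so $x=\bar x$.

The next example shows that the theorem covers problems where the monotonicity used in [9] fails.

**Example 4.7.** Let $X=Y=\mathbb R^2$, $S=\{(u,v)\mid u\ge|v|\}$ and $F(x)=\{x\}$. Put $p=(2,-1)$, $q=(2,0)$, $k=(1,1)$, and
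$$\mathcal K(q)=\{(u,v)\mid u+v\ge0\},\qquad\mathcal K(y)=\mathbb R^2_+\quad(y\ne q).$$
Assumption (H) holds with $K=\mathbb R_+^2$, and $\bar x=0$ is strictly minimal. We have $f_k(q)=1$, and $f_k(u,v)=u$ at all other points of $S$. Hence $(P_k)$ is Tykhonov well-posed, and (P) is well-posed at $0$.

However, $\{p\}\preceq_l^{\mathcal K}\{q\}$ while $f_k(p)=2>f_k(q)$, so the functional is not monotone. Moreover, $\{q\}\preceq_l^{\mathcal K}\{k\}$ but $\{p\}\not\preceq_l^{\mathcal K}\{k\}$, so the relation is not transitive.

## 5. Application to cones with possibly empty interior

The definitions above make sense without (H3). For a closed cone $K$, the property of $k$ used in (4.3) is necessary as well as sufficient for the equivalence to hold for all problems.

**Proposition 5.1.** *Let $K\subseteq Y$ be a closed convex cone and $k\in K\setminus\{0\}$. The following are equivalent:*

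(i) *For every sequence $\{d_n\}\subseteq K$ with $d_n\to0$, we have $k-d_n\in K$ for all large $n$.*

(ii) *For every problem (P) satisfying (H1), (H2) and $\bigcap_{y\in Y}\mathcal K(y)=K$, and every strictly minimal solution $\bar x$, problem (P) is well-posed at $\bar x$ if and only if $(P_k)$ is Tykhonov well-posed.*

*Proof.* $[(i)\Rightarrow(ii)]$: For a given $k$, the proof of Theorem 4.3 uses $k\in\operatorname{int}K$ only to obtain $k\in K\setminus\{0\}$ and $k-d_n/\varepsilon\in K$ for large $n$. The first fact is assumed here. The second is (i) applied to $\{d_n/\varepsilon\}$.

$[(ii)\Rightarrow(i)]$: Suppose that (i) fails. Passing to a subsequence, we find $d_n\in K$ with $d_n\to0$ and $k-d_n\notin K$ for all $n\ge1$. Then $d_n\ne0$. Moreover,
$$tk\notin d_n+K\qquad(0\le t\le1),\tag{5.1}$$
since otherwise adding $(1-t)k$ would give $k-d_n\in K$.

Take $X=\mathbb R$, $S=\{0,1,2,\dots\}$, $\mathcal K\equiv K$, $F(0)=\{0\}$ and $F(n)=\{d_n\}$ for $n\geq1$. Conditions (H1) and (H2) hold. By (5.1), $\bar x=0$ is strictly minimal and $f_k(n)\ge1$ for $n\ge1$. As $f_k(0)=0$, problem $(P_k)$ is Tykhonov well-posed. But $x_n=n$ is minimizing at $0$ and does not converge, so (ii) fails. $\square$

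**Remark 5.2.** Condition (i) holds if $k$ is interior to $K$ relative to the subspace $K-K$. In particular, every nonzero closed convex cone in $\mathbb R^m$ has a direction satisfying (i). The positive cone of $\ell^2$ has none: for $k=(k_n)$, take $d_n=(k_n+1/n)e_n$, where $e_n$ is the $n$th unit vector.

## 6. Conclusion

The scalarization theorem of [9] follows from two properties of the sets $D(x)$: they are closed, and they are stable under addition of $K$. This gives a direct proof under Assumption (H), which includes nontransitive set relations. When $K$ is closed, the same proof covers every direction in $K\setminus\{0\}$ for which the equivalence holds for all problems satisfying (H1) and (H2).

## References

[1] A. L. Dontchev and T. Zolezzi, *Well-posed optimization problems*, Lecture Notes in Mathematics, Springer, Berlin, 1993.

[2] M. Durea, *Scalarization for pointwise well-posed vectorial problems*, Math. Methods Oper. Res. **66**, 409–418, 2007.

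[3] G. Eichfelder and M. Pilecka, *Set approach for set optimization with variable ordering structures Part I: Set relations and relationship to vector approach*, J. Optim. Theory Appl. **171**(3), 931–946, 2016.

[4] Chr. Gerth (Tammer) and P. Weidner, *Nonconvex separation theorems and some applications in vector optimization*, J. Optim. Theory Appl. **67**, 297–320, 1990.

[5] C. Gutiérrez, E. Miglierina, E. Molho and V. Novo, *Pointwise well-posedness in set optimization with cone proper sets*, Nonlinear Anal. **75**(4), 1822–1833, 2012.

[6] A. H. Hamel, F. Heyde, A. Löhne, B. Rudloff and C. Schrage, *Set optimization – a rather short introduction*, arXiv:1404.5928, 2014.

[7] A. A. Khan, Chr. Tammer and C. Zălinescu, *Set-valued optimization: An introduction with applications*, Springer, Berlin, 2015.

[8] S. Khoshkhabar-amiranloo and E. Khorram, *Pointwise well-posedness and scalarization in set optimization*, Math. Methods Oper. Res. **82**, 195–210, 2015.

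[9] E. Köbis, Th. T. Le, Chr. Tammer and J.-Ch. Yao, *A new scalarizing functional in set optimization with respect to variable domination structures*, Report No. 09, Institut für Mathematik, Martin-Luther-Universität Halle-Wittenberg, 2017.

[10] D. Kuroiwa, *The natural criteria in set-valued optimization*, Sūrikaisekikenkyūsho Kōkyūroku **1031**, 85–90, 1998.

[11] E. Miglierina, E. Molho and M. Rocca, *Well-posedness and scalarization in vector optimization*, J. Optim. Theory Appl. **126**(2), 391–409, 2005.

[12] N. M. Nam and C. Zălinescu, *Variational analysis of directional minimal time functions and applications to location problems*, Set-Valued Var. Anal. **21**(2), 405–430, 2013.

[13] W. Y. Zhang, S. J. Li and K. L. Teo, *Well-posedness for set optimization problems*, Nonlinear Anal., 2009.
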